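# A Short Proof of the Kalai–Vempala Bound for Following the Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Vempala showed that an offline optimizer, run on randomly perturbed past costs, is competitive with the best fixed decision. The standard proof introduces a second algorithm that sees one period ahead, bounds its regret, and compares the two algorithms. We replace that algorithm and its regret analysis by an identity: the offline optimum is the integral of its slope. The competitive bound then follows from the triangle inequality and an estimate at the two endpoints. The proof is self-contained. It gives the theorem with the constants originally stated, which the standard argument misses, and its competitive ratio is the best possible for the algorithm. The same identity gives the additive bound.

## 1 Introduction

Following the perturbed leader means adding noise to the costs seen so far and taking the decision that then looks cheapest. The method is due to Hannan [4]. Kalai and Vempala [7] extended it to an efficient algorithm for linear problems. Their main theorem says that with two-sided exponential noise of rate $\epsilon\le 1/A$,

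$$E[\text{cost}]\le(1+2\epsilon A)\,\mathrm{OPT}+\frac{D(1+\ln n)}{\epsilon}.\tag{KV}$$

Here OPT is the cost of the best fixed decision, $n$ is the dimension, $A$ bounds the cost vectors, and $D$ is the diameter of the decision set. We give a simpler proof of (KV). The idea can be seen in two of their examples.

**Experts problem.** Suppose two experts have totals $(0,\frac12)$ and the next costs are $(1,0)$. The best total rises by $\frac12$. The old leader pays 1, which is more than this. The new leader, whom the standard proof tracks, pays 0, which is less. Now let the costs accrue at a constant rate during the period. The lead changes at the halfway point, and the cost charged to the current leader adds up to exactly $\frac12$.

**Online shortest path.** Let the total time on each edge grow linearly during a period. At each moment, the shortest distance grows at the rate of the path that is currently shortest. So the increase in the offline optimum is exactly the average, over the period, of the cost of the current leader.

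### 1.1 Generalization

This identity holds for every linear problem and every fixed perturbation. With exponential noise, the leader a fraction $u$ of the way through a period has expected cost at least $e^{-\epsilon Au}$ times that of the algorithm. Therefore

$$\Big(\int_0^1e^{-\epsilon Au}\,du\Big)\,E[\text{cost}]\ \le\ E[\text{total increase of the perturbed optimum}].$$

It remains only to estimate the first and last values of the perturbed optimum.

The shortest earlier proofs we know follow [7]. They show that "being the leader" has no regret, extend this to perturbed totals by inserting fictitious costs, and then compare following with being the leader. This is the plan in Hutter and Poland [6], in Abernethy et al. [1], and in Hartline's recent account for experts [5], which writes the first step as a telescoping sum. Here the identity replaces the first two steps.

The standard plan also falls short of (KV). The estimates in [7] combine to give $e^{\epsilon A}(\mathrm{OPT}+D(1+\ln n)/\epsilon)$, with an extra factor on the additive term. The journal version [8] states the theorem with that term doubled, and the general lemma of [1] triples it. The symmetry argument we use at the end recovers (KV) from those estimates only when $\epsilon A\le\ln 2$.

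A second approach first smooths the offline optimum. Abernethy, Lee, Sinha and Tewari [2] take the expected perturbed optimum as a potential, identify its gradient, and bound Bregman divergences through its Hessian. Mayo [10, Appendix F.2] combines this with [1] to obtain small-loss bounds on symmetric bodies. Closest in spirit to our proof are Sorin [13] and Kwon and Mertikopoulos [9], who compare regularized algorithms with continuous-time interpolations. The comparison in [9] goes through convex conjugates and strong convexity. We use the potential of [2] and the interpolation of [9, 13], but we integrate before taking expectations. As a result, no regularizer, differentiation of an expectation, or second derivative is needed.

The individual ingredients are known. The identity is the envelope theorem (see [11]), an infinitesimal form of the be-the-leader inequality. It also underlies the fact that continuous fictitious play has no regret [12]. The estimates for shifted noise and for the largest noise coordinate are from [7]. Our contribution is to combine them into a direct proof of the full statement.

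## 2 Algorithms

This section states the model, the two algorithms of [7], and their guarantees. The theorems are numbered as in [7], and the proofs are in the appendix.

### 2.1 The model

There is a decision set $\mathcal D\subset\mathbb R^n$, possibly infinite, and an arbitrary fixed sequence of states $s_1,\dots,s_T\in\mathbb R^n$. In period $t$ the algorithm picks $d\in\mathcal D$, then sees $s_t$ and pays $d\cdot s_t$. Write $s_{1:t}=s_1+\dots+s_t$, with $s_{1:0}=0$.

An oracle returns $M(x)\in\arg\min_{d\in\mathcal D}d\cdot x$ for each $x\in\mathbb R^n$, breaking ties in any measurable way. Put

$$F(x)=\min_{d\in\mathcal D}d\cdot x=M(x)\cdot x,\qquad \mathrm{OPT}=F(s_{1:T}).$$

The parameters $A>0$, $D$ and $R$ satisfy

$$|s_t|_1\le A,\qquad |d-d'|_1\le D,\qquad |(d-d')\cdot s_t|\le R$$

for all $t$ and all outputs $d,d'$ of the oracle. We say that *costs are nonnegative* if $d\cdot s_t\ge0$ for all such $d$ and $t$. All of these conditions hold in the model of [7].

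### 2.2 Follow the perturbed leader

- **FPL**$(\epsilon)$: In period $t$,
  1. Draw $p_t$ uniformly from $[0,1/\epsilon]^n$.
  2. Play $M(s_{1:t-1}+p_t)$.

**Theorem 1.** *For every $\epsilon>0$,*

$$E[\text{cost of FPL}(\epsilon)]\le \mathrm{OPT}+\frac{\epsilon RAT}{2}+\frac D\epsilon .$$

The middle term is half of that in [7].

### 2.3 The competitive version

- **FPL\***$(\epsilon)$: In period $t$,
  1. Draw $p_t$ with density $\mu(z)=(\epsilon/2)^ne^{-\epsilon|z|_1}$.
  2. Play $M(s_{1:t-1}+p_t)$.

**Theorem 2.** *Suppose costs are nonnegative. For every $\epsilon>0$,*

$$E[\text{cost of FPL}^*(\epsilon)]\le\frac{\epsilon A}{1-e^{-\epsilon A}}\left(\mathrm{OPT}+\frac{D(1+\ln n)}{2\epsilon}\right).$$

*The leading factor is at most $1+\epsilon A$. In particular, (KV) holds for all $0<\epsilon\le1/A$.*

## 3 Applications

The expected cost depends only on the law of each $p_t$ separately. Both theorems therefore also cover the lazy algorithms of [7], which correlate the perturbations in order to switch rarely. For experts, the method gives more than direct substitution does. Nothing in this section is needed for Theorems 1 and 2.

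### 3.1 Predicting from expert advice

Let $\mathcal D$ consist of the unit vectors $e_1,\dots,e_n$.

**Proposition 3.** *For states in $[0,1]^n$ and every $\epsilon>0$,*

$$E[\text{cost of FPL}^*(\epsilon)]\le\frac{\epsilon\,\mathrm{OPT}+1+\ln n}{1-e^{-\epsilon}}.$$

*No smaller coefficient of* OPT *works for all $n$ with an additive term independent of $T$, even if every state is a unit vector.*

Apart from the 1 in the numerator, this is Freund and Schapire's bound for Hedge [3]. Unit states have $A=1$, so by scaling, the competitive ratio in Theorem 2 is the best possible for FPL\*.

## 4 Conclusions and Open Problems

Both guarantees come from one identity for the offline optimum. The noise enters in two places: it limits how quickly the leader's expected cost can fall within a period, and it displaces the optimum at the two endpoints.

The identity needs an exact oracle, so it does not address the question in [7] about approximation algorithms. We have also not determined the best constants in Theorem 1.

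## A Analysis

The identity behind all the bounds is that, for any $x,s\in\mathbb R^n$,

$$F(x+s)-F(x)=\int_0^1M(x+us)\cdot s\,du.\tag1$$

To check it, call the integrand $m(u)$. For $u<v$, the optimality of $M$ at the two points gives

$$(v-u)\,m(v)\le F(x+vs)-F(x+us)\le(v-u)\,m(u).$$

So $m$ is monotone, and the left side of (1) lies between the lower and upper Riemann sums of $m$ for every partition. This proves (1).

Let $p$ have the law of the perturbations, and define

$$c_t(u)=E\big[M(s_{1:t-1}+us_t+p)\cdot s_t\big],\qquad 0\le u\le1 .$$

The algorithm's expected cost is $\sum_tc_t(0)$. Apply (1) with $x=s_{1:t-1}+p$ and $s=s_t$, sum over $t$, and take expectations. Since $M$ is bounded, the integral and the expectation commute, and

$$\sum_{t=1}^T\int_0^1c_t(u)\,du=E\big[F(s_{1:T}+p)-F(p)\big].\tag2$$

Each of the next two proofs starts from (2), and neither depends on the other.

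### A.1 FPL

*Proof of Theorem 1.* Let $Q=[0,1/\epsilon]^n$. The numbers $c_t(0)$ and $c_t(u)$ are averages of $y\mapsto M(y)\cdot s_t$ over two translates of $Q$ that differ by $us_t$. The common part of the cubes cancels, and any two values of this function differ by at most $R$. A union bound over the coordinates gives

$$c_t(0)-c_t(u)\le R\,\Pr[p\notin us_t+Q]\le R\,\epsilon u|s_t|_1\le u\,\epsilon RA .$$

Hence the left side of (2) is at least $E[\text{cost}]-\epsilon RAT/2$. On the right side,

$$F(s_{1:T}+p)-F(p)\le \mathrm{OPT}+\big(M(s_{1:T})-M(p)\big)\cdot p\le\mathrm{OPT}+D/\epsilon.\qquad\square$$

### A.2 FPL\*

*Proof of Theorem 2.* Put $a=\epsilon A$. By the triangle inequality, $\mu(z-us_t)\ge e^{-au}\mu(z)$. Since costs are nonnegative,

$$c_t(u)=\int \big(M(y)\cdot s_t\big)\,\mu(y-s_{1:t-1}-us_t)\,dy\ \ge\ e^{-au}c_t(0).\tag3$$

Hence the left side of (2) is at least $\frac{1-e^{-a}}{a}E[\text{cost}]$.

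On the right side, use the fact that $p$ and $-p$ have the same law:

$$E\,F(s_{1:T}+p)\le E\big[M(s_{1:T})\cdot(s_{1:T}+p)\big]=\mathrm{OPT},$$

$$-E\,F(p)=\tfrac12E\big[(M(-p)-M(p))\cdot p\big]\le\tfrac D2\,E|p|_\infty .$$

Each coordinate of $p$ exceeds $r$ in absolute value with probability $e^{-\epsilon r}$, so

$$E|p|_\infty\le\int_0^\infty\min(1,ne^{-\epsilon r})\,dr=\frac{1+\ln n}{\epsilon}.$$

This proves the bound. Finally, $e^{-a}\le1/(1+a)$ gives $a/(1-e^{-a})\le1+a$, which is at most 2 when $a\le1$. As $\mathrm{OPT}\ge0$, (KV) follows. $\square$

### A.3 Experts

*Proof of Proposition 3.* Ties have probability zero. As in [6, Theorem 4], we shift only one coordinate. Passing from $x+ue_i$ to $x+us_t$ neither raises coordinate $i$ nor lowers any other. Together with $\mu(z-ue_i)\ge e^{-\epsilon u}\mu(z)$, this gives

$$\Pr[M(x+us_t+p)=e_i]\ge\Pr[M(x+ue_i+p)=e_i]\ge e^{-\epsilon u}\Pr[M(x+p)=e_i].$$

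Take $x=s_{1:t-1}$, multiply by $e_i\cdot s_t$, and sum over $i$. This yields (3) with $a=\epsilon$. The rest of A.2, with $D=2$, gives the upper bound.

For the lower bound, present the states $e_1,\dots,e_n$ cyclically. Each pass adds 1 to OPT, and all passes have the same expected cost. It suffices to show that this cost is at least $\epsilon/(1-e^{-\epsilon})-o(1)$ as $n\to\infty$.

After $k<n$ periods of a pass, let $b_i=1$ for $i\le k$ and $b_i=0$ otherwise. The algorithm picks the expert with the largest score $-e_i\cdot p-b_i$, and it pays 1 if that expert is $k+1$. Let $g$ and $G$ be the density and distribution function of one coordinate of $p$, and let $H(z)=\prod_jG(z+b_j)$. Expert $i$ is picked with a nonnegative score with probability

$$q_i=\int_0^\infty H(z)\,\frac{g(z+b_i)}{G(z+b_i)}\,dz .$$

For $z\ge0$ we have $g(z+1)=e^{-\epsilon}g(z)$ and $G(z+1)\ge G(z)$. Thus $q_i\le e^{-\epsilon}q_{k+1}$ for $i\le k$, while $q_i=q_{k+1}$ for $i>k$. Also $\sum_iq_i=1-H(0)\ge1-G(1)^n$. The expected cost of a pass is therefore at least

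$$\sum_{k=0}^{n-1}\frac{1-G(1)^n}{n-k+ke^{-\epsilon}}\ \longrightarrow\ \int_0^1\frac{dv}{1-(1-e^{-\epsilon})v}=\frac{\epsilon}{1-e^{-\epsilon}}.\qquad\square$$
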